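# Approximation Implies Representation for Analytic Functions on Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Sets needs at least $M$ latent dimensions to approximate every continuous function on sets of size $M$. This says little about any particular target, and the maximum shows that a target can be far cheaper to approximate than to represent. We prove that, locally, analytic targets have no such gap. Suppose that a real-analytic function of $M$ unordered points in $\mathbb R^d$ is a uniform limit of Deep Sets models with $N<M$ latent dimensions and arbitrary continuous encoders. Then it is locally *equal* to a model with $N$ latent dimensions whose encoder and decoder are analytic. The local latent dimension of a target is therefore governed by one differential identity, which is decidable for polynomials. For scalar elements we go further, dropping both analyticity and permutation invariance: every differential identity obeyed by smooth sum-decompositions is obeyed by all smooth uniform limits of continuous ones.

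## 1 Introduction

A model for point clouds, molecules or statistical samples should not depend on the order in which its inputs are listed. Deep Sets (Zaheer et al., 2017) achieves this by encoding each element as a vector in $\mathbb R^N$, adding the vectors, and decoding the sum. Everything the decoder learns about the input passes through these $N$ numbers.

Wagstaff et al. (2021) showed that, for sets of $M$ scalars, $N=M$ is necessary and sufficient both for representing all continuous targets and for approximating them. They left open which targets need this many dimensions. They also observed that the two problems can differ sharply for a single target: the maximum needs $M$ dimensions to represent and only one to approximate.

For exact representation with a differentiable model, the chain rule supplies a test, because the gradient of the target must be a combination of the gradients of $N$ pooled features. For approximation this test appears to be useless. The encoder may be nowhere differentiable, it may change entirely as the tolerance decreases, and uniform convergence gives no control over derivatives. We show that the test is valid nevertheless.

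The contributions are as follows:

- Section 3 states a necessary and sufficient condition for an analytic target, with elements of any dimension, to be locally approximable with $N<M$ latent dimensions;
- Section 4 proves it, by extracting a substitute for the derivative from an arbitrary sequence of continuous encoders;
- Section 5 treats smooth targets and encoders which are not shared between elements;
- Appendix A proves two applications, and shows that the main theorem needs both analyticity and locality.

## 2 Earlier Work on Sum-Decomposition

### 2.1 The Latent Dimension of Deep Sets

Most known bounds concern the hardest target. For elements in $\mathbb R^d$, a latent dimension of $2Md+1$ suffices for universality (Amir et al., 2023; Dym and Gortler, 2025), and $d(M-1)$ is necessary (Syed et al., 2026). Both this lower bound and that of Wagstaff et al. (2021) apply the Borsuk–Ulam theorem to a target built for the purpose. Zweig and Bruna (2022) give a lower bound for a particular target, assuming analytic activations. We know of no earlier criterion which applies to an arbitrary analytic target and allows arbitrary continuous encoders.

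### 2.2 Limits of Superpositions

With $N=1$ and a separate encoder for each variable, a sum-decomposition is a *nomographic* function. Uniform limits of these were studied by Arnold (1957), Vainshtein and Kreines (1960) and Buck (1979, 1982), in connection with Hilbert's thirteenth problem. This one-dimensional theory is the closest precedent for our results.

In general, continuous superpositions can be much more expressive than smooth ones (Kolmogorov, 1957; Vitushkin, 1964). The solutions of a smooth differential equation can even be uniformly dense (Buck, 1980). There is thus no general principle which carries differential identities to uniform limits.

## 3 Approximation and Representation with Deep Sets

### 3.1 Preliminaries

#### 3.1.1 Definitions and Notation

Analytic means real-analytic, and smooth means $C^\infty$. Cubes and boxes are compact with non-empty interior. The set $\Omega\subset\mathbb R^d$ is open and connected.

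**Definition 1.** A *sum-decomposition via $\mathbb R^N$* is a function $\rho\circ\Phi$, where $\Phi(\mathbf x)=\sum_{i=1}^M\phi(x_i)$ and $\phi$ takes values in $\mathbb R^N$. It is *continuous* or *analytic* if $\phi$ and $\rho$ are. An analytic $\rho$ need only be defined near the image of $\Phi$. A function is *approximable via $\mathbb R^N$* on a compact set if it is a uniform limit there of continuous sum-decompositions via $\mathbb R^N$. In the *unshared* version of these notions, $\Phi(\mathbf x)=\sum_i\phi_i(x_i)$.

**Definition 2.** A function on a connected open set is *meromorphic* if it is a quotient of two analytic functions on that set. A 1-form is meromorphic if its coefficients are. For a 1-form $\omega$ on $\Omega$, the *pooled form* on $\Omega^M$ is $\overline\omega=\sum_i\pi_i^*\omega$, where $\pi_i(\mathbf x)=x_i$.

If $\omega=d\psi$, then $\overline\omega$ is the differential of the pooled feature $\sum_i\psi(x_i)$. An identity between meromorphic functions which holds on a non-empty open set holds wherever the functions are defined.

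**Notation 3.** A *probe* is a pair $y=(x,e)$, consisting of a point and a direction. For probes $\mathbf y=(y_1,\dots,y_M)$ and a target $f$, write
$$D_i(\mathbf y)=\nabla_{x_i}f(\mathbf x)\cdot e_i.$$
A set is *thick* if it is not Lebesgue-null. It need not be measurable.

An analytic function on a connected open set which vanishes on a thick set vanishes identically.

#### 3.1.2 Background Theorems

**Theorem 4 (Browder, 1960).** *Let $B$ be a closed Euclidean ball and let $g:[0,L]\times B\to B$ be continuous. Then $\{(s,u):g(s,u)=u\}$ has a connected subset which meets both $s=0$ and $s=L$.*

**Theorem 5 (Kakutani, 1941).** *A set-valued map from a non-empty compact convex subset of a Euclidean space to itself, with closed graph and non-empty convex values, has a fixed point.*

**Theorem 6 (Rado, 1942; Perfect, 1969).** *Let $(Z_i)_{i\in I}$ be finitely many subsets of $\mathbb R^N$. Call $J\subset I$ independent if there are linearly independent vectors $v_i\in Z_i$, $i\in J$. This defines a matroid, in which $J$ has rank*
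$$\min_{J'\subset J}\Big(\dim\operatorname{span}\bigcup_{i\in J'}Z_i+|J\setminus J'|\Big).$$

We also use the classical fact that a symmetric convergent power series in $t_1,\dots,t_c$ is a convergent power series in the first $c$ power sums.

### 3.2 A Necessary and Sufficient Condition for Approximation

**Theorem 7.** *Let $f:\Omega^M\to\mathbb R$ be analytic and permutation-invariant, and let $1\le N<M$. The following are equivalent.*

*(i) For some cube $K\subset\Omega$, $f$ is approximable via $\mathbb R^N$ on $K^M$.*

*(ii) For some $c\le N$, there are closed meromorphic 1-forms $\omega_1,\dots,\omega_c$ on $\Omega$, linearly independent over $\mathbb R$, such that*
$$df\wedge\overline\omega_1\wedge\dots\wedge\overline\omega_c=0.\tag{1}$$

*(iii) Every point of some dense open subset of $\Omega$ has a neighbourhood $W$ such that $f$ equals an analytic sum-decomposition via $\mathbb R^N$ on $W^M$.*

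In Deep Sets terminology, if models with $N<M$ latent dimensions can drive the error on an analytic target to zero, then the target is locally already such a model. Its features are the primitives of the $\omega_j$.

Equation (1) holds across all of $\Omega^M$, and the pooled forms are pointwise independent almost everywhere. The same features therefore represent $f$ exactly near almost every input, including inputs whose elements are far apart.

### 3.3 Implications and Limitations

For scalar elements, Theorem 7 identifies the analytic targets which need the full $M$ dimensions on every interval. They are exactly those for which (ii) fails with $N=M-1$. This replaces a statement about all sequences of continuous encoders by a calculation.

**Corollary 8.** *Given $N<M$ and a permutation-invariant polynomial on $(\mathbb R^d)^M$ with rational coefficients, it is decidable whether condition (i) holds.*

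**Corollary 9.** *For $M\ge2$ and every compact interval $K$, the least $N$ for which*
$$f(\mathbf x)=\sum_{i<j}\frac1{1+(x_i-x_j)^2}$$
*is approximable via $\mathbb R^N$ on $K^M$ is $M$.*

Pairwise Janossy pooling (Murphy et al., 2019) computes this function with one latent dimension. The gap between the two architectures is therefore the largest possible, even for a rational kernel.

Theorem 7 has two limitations, and neither can be removed. First, smoothness cannot replace analyticity.

**Proposition 10.** *For $M\ge7$, there is a smooth permutation-invariant $f:\mathbb R^M\to\mathbb R$ with the following property. For every compact interval $K$, it is approximable via $\mathbb R^4$ on $K^M$, while every exact continuous sum-decomposition on $K^M$ has $N\ge M-2$.*

Second, the converse is local. Failure of (ii) rules out approximation on every cube, but on a large cube there may be further obstructions.

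**Proposition 11.** *Identify $\mathbb R^2$ with $\mathbb C$. The polynomial $\operatorname{Re}(z_1\cdots z_M)$ satisfies (iii) with $N=2$. On $([-1,1]^2)^M$, every continuous sum-decomposition with $N\le2M-3$ has worst-case error at least $1$.*

These four statements are proved in Appendix A.

## 4 Proving the Condition

If $f=\rho\circ\Phi$ with $\phi$ and $\rho$ differentiable, then
$$D_i(\mathbf y)=\ell\cdot v(y_i)\qquad(1\le i\le M),\tag{2}$$
where $\ell=\nabla\rho(\Phi(\mathbf x))$ and $v(x,e)$ is the derivative of $\phi$ at $x$ along $e$. The essential point is that $v$ depends on one probe only. We recover this equation from approximation in three stages:

1. **Lemma 12** shows that curves in the latent space may be replaced by their chords, provided the chords are well conditioned.
2. **Lemma 13** finds coordinates and sub-arcs for which the chords are well conditioned.
3. **Proposition 14** passes to the limit and obtains a version of (2) on thick sets of probes.

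### 4.1 Replacing Curves by Chords

The idea is to repeat each curve periodically, so that from far away it looks like a straight line. Banakh et al. (2019) use periodic extension in a related way, to show that certain sums of continua have interior points.

**Lemma 12.** *Let $\gamma_0,\dots,\gamma_N$ be continuous maps from $[0,1]$ to the closed unit ball of $\mathbb R^N$, with $\gamma_i(0)=0$ and $\gamma_i(1)=v_i$. Suppose that the matrix $V=(v_1,\dots,v_N)$ satisfies $\|V^{-1}\|\le\kappa$, and write $v_0=V\lambda$. Let $w\in\mathbb R^{N+1}$ and $\eta\ge0$ be such that, for all $t,t'\in[0,1]^{N+1}$,*
$$\sum_i\gamma_i(t_i)=\sum_i\gamma_i(t_i')\quad\Longrightarrow\quad|w\cdot(t-t')|\le\eta.$$
*Then $|w_0-\sum_{i\ge1}\lambda_iw_i|\le C\eta$, where $C$ depends only on $N$ and $\kappa$.*

**Proof.** Extend each curve to $\mathbb R$ by $\gamma_i(t+1)=\gamma_i(t)+v_i$. Then $\gamma_i(t)=tv_i+r_i(t)$ with $|r_i|\le2$. For $s\in\mathbb R$ and $u\in\mathbb R^N$, put $t(s,u)=(s,u-s\lambda)$. At this point, the equation $\sum_i\gamma_i(t_i)=0$ reads
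$$u=-V^{-1}\sum_i r_i\big(t_i(s,u)\big).$$
The right side has norm at most $R=2(N+1)\kappa$. For each positive integer $L$, Theorem 4 gives a connected set of solutions with $0\le s\le L$ and $|u|\le R$, meeting both $s=0$ and $s=L$. Let $Z$ be its image under $(s,u)\mapsto t(s,u)$.

Since $|\lambda|\le\kappa$, the set $Z$ meets at most $CL$ closed unit cubes of the integer lattice, with $C=C(N,\kappa)$. Two points of $Z$ in one such cube give equal sums after translation to $[0,1]^{N+1}$. Hence $w\cdot t$ varies by at most $\eta$ on the part of $Z$ in each cube.

The set $w\cdot Z$ is an interval, so its length is at most $CL\eta$. Comparing the two ends of $Z$ gives
$$L\Big|w_0-\sum_{i\ge1}\lambda_iw_i\Big|-2R|w|\le CL\eta.$$
Divide by $L$ and let $L\to\infty$. ∎

The constant does not depend on the lengths of the curves or on their moduli of continuity. This allows us to use the lemma along an arbitrary sequence of encoders.

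### 4.2 Balancing the Latent Space

An encoder can give wildly different sizes to different arcs, as $e^{ax}$ does for large $a$. We change coordinates and stop each arc at the unit sphere. The coordinates determine where the arcs stop, and the stopped arcs determine which coordinates are suitable, so we look for a fixed point. This construction is modelled on the scatter estimators of Maronna (1976) and Tyler (1987), and on the isotropic position of Forster (2002), with curves in place of vectors.

**Lemma 13.** *Let $\gamma_p:[0,1]\to\mathbb R^N$ be finitely many continuous curves starting at $0$. Let $m_p>0$ and $\theta>0$. There are a positive definite matrix $A$ and finitely supported random times $\tau_p\in[0,1]$ such that, writing $v_p=A\gamma_p(\tau_p)$:*

1. *$|A\gamma_p(t)|\le1$ for all $t\le\tau_p$;*
2. *$\tau_p=1$ or $|v_p|=1$;*
3. *$\sum_pm_p\,\mathbb E[v_pv_p^\top]+\theta^2A^2=\mathrm{Id}$.*

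**Proof.** For positive definite $Q$, let $T_p(Q)$ be the set of times satisfying points 1 and 2 with $A=Q^{-1/2}$. It contains the first time at which $|A\gamma_p|=1$, or the time $1$ if there is no such time. Both conditions are closed in $(Q,\tau_p)$. Consider the set-valued map
$$Q\longmapsto\theta^2\mathrm{Id}+\sum_pm_p\operatorname{conv}\{\gamma_p(\tau)\gamma_p(\tau)^\top:\tau\in T_p(Q)\}.$$
Its values are non-empty and convex, and its graph is closed by Carathéodory's theorem. The curves are bounded, so for large $b$ it maps $\{Q:\theta^2\mathrm{Id}\preceq Q\preceq b\,\mathrm{Id}\}$ into itself.

Take a fixed point from Theorem 5. Its convex coefficients define the laws of the $\tau_p$. Multiplying the fixed point equation by $A$ on both sides gives point 3. ∎

### 4.3 A Substitute for the Derivative

Let $K_1,\dots,K_M$ be cubes in $\mathbb R^d$, and let $Y_i=K_i\times[-1,1]^d$ be the corresponding sets of probes. When $d=1$, we may instead fix $e=1$ and take $Y_i=K_i$. Write $\mathbb B$ for the closed unit ball of $\mathbb R^N$.

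**Proposition 14.** *Let $f$ be $C^1$ near $\prod_iK_i$, and approximable via $\mathbb R^N$ on this product with unshared encoders. There are an $N\times N$ matrix $S$ and probability measures $\nu_i$ on triples $(y,\tau,v)\in Y_i\times[0,1]\times\mathbb B$ with the following properties.*

*(a) The $y$-marginal of $\nu_i$ is normalised Lebesgue measure. On the support of $\nu_i$, we have $\tau=1$ or $|v|=1$.*

*(b) $\sum_i\int vv^\top d\nu_i+SS^\top=\mathrm{Id}$.*

*(c) Let $(y_i,\tau_i,v_i)\in\operatorname{supp}\nu_i$ for each $i$, and suppose that the $v_i$ and the columns of $S$ together span $\mathbb R^N$. Then some $\ell\in\mathbb R^N$ satisfies*
$$S^\top\ell=0,\qquad\ell\cdot v_i=\tau_iD_i(\mathbf y)\quad(1\le i\le M).$$

*If the cubes are equal and the encoders are shared, the measures $\nu_i$ can be taken equal.*

**Proof.** Choose models $\rho_n\circ\Phi_n$, with encoders $\phi_{i,n}$, whose error is at most $n^{-2}$. The pairs with $|f(\mathbf x)-f(\mathbf x')|\ge3n^{-2}$ form a compact set on which $\Phi_n(\mathbf x)\ne\Phi_n(\mathbf x')$. So there is $\theta_n>0$ such that
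$$|\Phi_n(\mathbf x)-\Phi_n(\mathbf x')|\le\theta_n\sqrt N\quad\Longrightarrow\quad|f(\mathbf x)-f(\mathbf x')|\le3n^{-2}.\tag{3}$$

For large $n$, choose finite sets $P_{i,n}\subset Y_i$ whose probes satisfy $x+e/n\in K_i$ and whose uniform measures converge to normalised Lebesgue measure. Give each probe of $P_{i,n}$ the weight $1/|P_{i,n}|$ and the curve
$$t\longmapsto\phi_{i,n}(x+te/n)-\phi_{i,n}(x).$$
Apply Lemma 13 to all these curves with $\theta=\theta_n$, obtaining $A_n$, and set $S_n=\theta_nA_n$. Let $\nu_{i,n}$ be the law of $(y,\tau,v)$ for a uniformly chosen probe of $P_{i,n}$. In the shared case, use one set $P_n$ with weights $M/|P_n|$, so that these laws coincide.

We have $\|S_n\|\le1$. Pass to a subsequence along which $S_n\to S$ and each $\nu_{i,n}\to\nu_i$ weakly. Properties (a) and (b) pass to the limit.

For (c), choose atoms $(y_{i,n},\tau_{i,n},v_{i,n})$ of $\nu_{i,n}$ converging to the given points. Put $x_{i,n}(t)=x_{i,n}+t\tau_{i,n}e_{i,n}/n$, and consider the following $M+N$ curves in $\mathbb B$:

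- the curves $t\mapsto A_n\big(\phi_{i,n}(x_{i,n}(t))-\phi_{i,n}(x_{i,n})\big)$, with weights $w_i=\tau_iD_i(\mathbf y)$;
- the straight segments from $0$ to the columns of $S_n$, with weights $0$.

Suppose that their sum is the same at $t$ and $t'$. Multiplying by $A_n^{-1}$ shows that the two corresponding inputs satisfy the hypothesis of (3). Since $f$ is $C^1$, the difference of their $f$-values is $n^{-1}\big(w\cdot(t-t')+o(1)\big)$, uniformly in $t$ and $t'$. Hence $|w\cdot(t-t')|\le\eta_n$ for a sequence $\eta_n\to0$.

Choose $N$ of the curves whose limiting chords form a basis. Let $\ell$ be the vector whose inner product with each of these chords is its weight. Apply Lemma 12 to these $N$ curves and any one other curve, holding the rest at $t=0$. The bound $\kappa$ can be taken independent of $n$ for large $n$. In the limit, the inner product of $\ell$ with the additional chord is also its weight. ∎

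By (a), every Borel set of positive $\nu_i$-measure projects to a thick set of probes. This applies in particular to every non-empty relatively open subset of the support.

### 4.4 Proof of Theorem 7

The implication (iii) ⇒ (i) follows by restricting to a small cube and extending the decoder continuously. Steps 1 to 4 prove (i) ⇒ (ii), and Step 5 proves (ii) ⇒ (iii).

**Step 1: The chain rule on a thick set.** Let $\nu$ be the common measure from Proposition 14. Taking traces in (b) gives $M\int|v|^2d\nu\le N<M$. By (a), $\nu\{\tau=1\}>0$. For a thick set of probes $y$, we can therefore choose $v(y)$ with $(y,1,v(y))\in\operatorname{supp}\nu$.

Among the thick subsets of this set, choose $A$ to minimise the dimension $c$ of $U=\operatorname{span}v(A)$. Then
$$\{y\in A:v(y)\in H\}\text{ is null for every proper subspace }H\subset U.\tag{4}$$

By (b), there are $k\le N-c$ points of $\operatorname{supp}\nu$ whose vectors, together with $U$ and the columns of $S$, span $\mathbb R^N$. This persists as the points vary in small neighbourhoods within the support. Let $A_1,\dots,A_k$ be the thick projections of these neighbourhoods, and put
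$$\mathcal A=A^{M-k}\times A_1\times\dots\times A_k.$$
Note that $M-k\ge c+1$. Identify $U$ isometrically with $\mathbb R^c$. If $\mathbf y\in\mathcal A$ and $v(y_1),\dots,v(y_{c+1})$ span $U$, then (c), followed by projection onto $U$, gives $\ell\in\mathbb R^c$ with
$$\ell\cdot v(y_i)=D_i(\mathbf y)\qquad(1\le i\le c+1).\tag{5}$$

**Step 2: Making $v$ meromorphic.** Let $Y=\Omega\times\mathbb R^d$. Let $\sigma=(y_2,\dots,y_M)$ range over the tails of tuples in $\mathcal A$ for which $v(y_2),\dots,v(y_{c+1})$ is a basis. For $y\in Y$, define $\ell_\sigma(y)$ and $b_\sigma(y)$ by
$$\ell_\sigma(y)\cdot v(y_i)=D_i(y,\sigma)\quad(2\le i\le c+1),\qquad b_\sigma(y)=D_1(y,\sigma).$$
Both are analytic in $y$, because $v$ enters only through constants. By (5), $\ell_\sigma(y)\cdot v(y)=b_\sigma(y)$ for $y\in A$.

Let $L(y)$ be the span of all the $\ell_\sigma(y)$, and let $r$ be its largest dimension on $Y$. Choose $\sigma_1,\dots,\sigma_r$ whose vectors are independent at some point. Let $\Lambda(y)$ be the matrix with rows $\ell_{\sigma_j}(y)$, and let $b(y)$ have entries $b_{\sigma_j}(y)$. Define
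$$\Delta=\det(\Lambda\Lambda^\top),\qquad\widetilde v=\Lambda^\top(\Lambda\Lambda^\top)^{-1}b.\tag{6}$$
If $r=0$, this means $\Delta=1$ and $\widetilde v=0$. The map $\widetilde v$ is meromorphic with denominator $\Delta\not\equiv0$. For $y\in A$ with $\Delta(y)\ne0$, it is the orthogonal projection of $v(y)$ onto $L(y)$.

Call $\mathbf y\in\mathcal A$ *good* if $\Delta(y_i)\ne0$ for $i\le c+1$ and any $c$ of $v(y_1),\dots,v(y_{c+1})$ are independent. For a good tuple, the vector $\ell$ in (5) lies in $L(y_i)$ for each $i\le c+1$. To see this, exchange $y_1$ and $y_i$ and use permutation invariance. So (5) remains true with $\widetilde v$ in place of $v$.

Let $u=(u_1,\dots,u_{c'})$, with $c'\le c$, be a maximal linearly independent family of components of $\widetilde v$. On good tuples,
$$\det\big[\,u(y_i),\ D_i(\mathbf y)\,\big]_{1\le i\le c'+1}=0.\tag{7}$$
By (4), a good tuple can be chosen one entry at a time, with a thick set of choices at every stage. Clear denominators in (7), and apply the uniqueness property of thick sets to $y_M,y_{M-1},\dots,y_1$ in turn. This shows that (7) holds identically on $Y^M$. By permutation invariance it holds for any $c'+1$ indices. From now on we write $c$ for $c'$.

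**Step 3: Linearity in the direction.** Choose open balls $W\subset\Omega$ and $E\subset\mathbb R^d$ with $\Delta\ne0$ on $W\times E$. The components of $u$ are independent, so there is a product of small balls in $(W\times E)^M$ on which any $c$ of the vectors $u(y_i)$ form a basis. There, (7) gives a unique analytic $\ell$ with
$$\ell\cdot u(x_i,e_i)=\nabla_{x_i}f(\mathbf x)\cdot e_i\qquad(1\le i\le M).$$
Since $M>c$, we can compute $\ell$ from $c$ equations other than the $i$-th, and these do not involve $e_i$. Thus $\ell$ depends only on $\mathbf x$. For fixed $\mathbf x$, the $i$-th equation now extends analytically to all $e_i\in E$.

Differentiate it at the centre $e_0$ of $E$. With $\omega(x)=\partial_eu(x,e_0)$, which is an $\mathbb R^c$-valued meromorphic 1-form on $\Omega$, we obtain
$$df=\ell\cdot\overline\omega\tag{8}$$
on a non-empty open set $O\subset W^M$.

**Step 4: Closedness.** Replace $\omega$ by a constant linear image of itself, with $c$ as small as possible, such that (8) holds with analytic $\ell$ on some non-empty open $O\subset W^M$. Its components are then linearly independent. After shrinking $O$, we can fix directions $e_1,\dots,e_M$ such that any $c$ of the vectors $\omega(x_j)e_j$ form a basis throughout $O$.

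Fix $\mathbf x\in O$, an index $i$, and vectors $\xi_i,\zeta_i\in\mathbb R^d$. Since $M-1\ge c$, we can complete them to vectors $\xi,\zeta\in\ker\overline\omega$ in which $\xi_j$ and $\zeta_j$ are both multiples of $e_j$ for every $j\ne i$. Apply $d$ to (8) and evaluate on $(\xi,\zeta)$. The terms containing $d\ell$ vanish because $\xi,\zeta\in\ker\overline\omega$. This leaves
$$0=\ell(\mathbf x)\cdot\sum_jd\omega(x_j)(\xi_j,\zeta_j)=\ell(\mathbf x)\cdot d\omega(x_i)(\xi_i,\zeta_i).$$

Let $H\subset\mathbb R^c$ be the span of all values of $d\omega$ on $W$. Since $\dim H<M$, analyticity implies that the values at $x_1,\dots,x_M$ already span $H$ for a dense set of $\mathbf x$. Hence $\ell\perp H$ throughout $O$, and (8) survives projection of $\omega$ onto $H^\perp$. Minimality forces $H=0$.

Thus $d\omega=0$ on $W$, and (1) holds on $O$. Both are meromorphic identities, so they hold everywhere. This proves (ii).

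**Step 5: Constructing the decoder.** Assume (ii). If $c=0$ then $f$ is constant, so suppose $c\ge1$. Let $W$ be any open ball on which the denominators of the forms do not vanish. There, $\omega=d\psi$ for an analytic $\psi:W\to\mathbb R^c$. Put $\Psi(\mathbf x)=\sum_i\psi(x_i)$.

By linear independence, some $c+1$ points of $W$ have affinely independent images under $\psi$. Choose a polynomial arc $\alpha$ in $W$ passing sufficiently close to all of them. The components of $(\psi\circ\alpha)'$ are independent analytic functions, so their Wronskian is non-zero somewhere. Shift the parameter so that this happens at $0$, and put $p=\alpha(0)$. Then
$$\psi(\alpha(t))=\sum_{j\ge0}a_jt^j,\qquad a_1,\dots,a_c\text{ a basis of }\mathbb R^c.$$

Let $X(t_1,\dots,t_c)=(\alpha(t_1),\dots,\alpha(t_c),p,\dots,p)$. Both $f\circ X$ and $\Psi\circ X$ are symmetric, and so are analytic functions of the power sums $s_1,\dots,s_c$ near $0$. Higher power sums have no linear terms in these variables, so the linear part of $\Psi\circ X$ is $\sum_{j\le c}a_js_j$. The inverse function theorem gives an analytic $\rho$ near $M\psi(p)$ with $f\circ X=\rho\circ\Psi\circ X$.

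For a small ball $W'$ around $p$, the function $g=f-\rho\circ\Psi$ is analytic on $(W')^M$. Take a small $t$ with distinct entries. Then $\Psi\circ X$ is a local diffeomorphism at $t$, and $\Psi$ is a submersion at $X(t)$. By (1), $g$ is a function of $\Psi$ near $X(t)$. This function is zero because $g\circ X=0$. Therefore $g$ vanishes on an open set, and hence on $(W')^M$.

The set of points admitting such a neighbourhood is open, and it meets every choice of $W$. This proves (iii). ∎

## 5 Beyond Deep Sets

### 5.1 Other Pooling Operations

Consider a model with a continuous encoder and decoder in which each of $N$ scalar channels is pooled by a sum, mean, maximum or minimum. Maxima and minima are uniform limits of rescaled log-sum-exp expressions, so the model is approximable via $\mathbb R^N$. Theorem 7 therefore applies to limits of these models too. For an analytic target and $N<M$, no mixture of these operations lowers the local latent dimension.

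### 5.2 Unshared Encoders and Smooth Targets

For the rest of this section, elements are scalars, all sum-decompositions are unshared, and $f$ need not be permutation-invariant. This includes every Kolmogorov–Arnold network whose first hidden layer has $N$ nodes, whatever its depth.

**Theorem 15.** *Let $f$ be smooth near a box $Q\subset\mathbb R^M$ and approximable via $\mathbb R^N$ on $Q$, where $1\le N<M$. For every $\mathbf x\in Q$ and every $r$, the degree $r$ Taylor polynomial of $f$ at $\mathbf x$ is a limit of degree $r$ Taylor polynomials of polynomial sum-decompositions via $\mathbb R^N$.*

So if a continuous function of finitely many derivatives vanishes for all polynomial sum-decompositions, it vanishes for $f$.

Such identities always exist. After centring the encoders, the Taylor coefficients of a sum-decomposition are polynomials in $MNr+\binom{r+N}{N}$ parameters. For large $r$ this is fewer than the $\binom{r+M}{M}$ coefficients themselves. Hence **one non-trivial algebraic differential equation is satisfied by every smooth function which is approximable with fewer than $M$ latent dimensions**. In particular, almost every polynomial of sufficiently high degree needs $M$ dimensions on every box.

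For analytic targets, the limits have an explicit form.

**Theorem 16.** *Let $f$ be analytic on an open subset of $\mathbb R^M$, and let $1\le N<M$. The following are equivalent.*

*(i) On some box, $f$ is approximable via $\mathbb R^N$.*

*(ii) On some box,*
$$f(\mathbf x)=F\Big(\mathbf x_T,\ \Pi(\mathbf x_T)\sum_{i\notin T}\gamma_i(x_i)\Big).\tag{9}$$
*Here $T$ is a set of indices, and $F$ and the curves $\gamma_i$ in $\mathbb R^N$ are analytic. The vectors $\gamma_i'(x_i)$, $i\in T$, are independent, and $\Pi(\mathbf x_T)$ is the orthogonal projection onto their orthogonal complement.*

*(iii) On some box, $f$ is a limit, together with all its derivatives, of analytic sum-decompositions via $\mathbb R^N$.*

The variables in $T$ are encoded on a much larger scale than the others. The decoder reads each of them individually, and each hides one direction of the remaining sum. The log-sum-exp approximation of the maximum has $N=|T|=1$. For another example, take $T=\{1\}$, $\gamma_1'=(-x_1,1)$, $\gamma_2=(x_2,0)$ and $\gamma_3=(0,x_3)$. This shows that every analytic function of $x_1$ and $x_2+x_1x_3$ is locally approximable via $\mathbb R^2$.

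### 5.3 Proof of Theorems 15 and 16

Suppose that a smooth $f$ is approximable via $\mathbb R^N$ on a box. Apply Proposition 14 with $e=1$.

**Step 1: Choosing a basis.** We use Theorem 6 with $M+N$ indices. For $i\le M$, let $Z_i$ be the set of vectors occurring in $\operatorname{supp}\nu_i$, and let $C_i=\int vv^\top d\nu_i$. For each column $s$ of $S$, add an index with $Z_i=\{s\}$ and $C_i=ss^\top$. Then
$$\sum_iC_i=\mathrm{Id},\qquad\operatorname{tr}C_i\le1,\qquad\operatorname{range}C_i\subset\operatorname{span}Z_i.$$

Let $J'$ be a set of indices whose $Z_i$ span a subspace $U$. Taking the trace on $U^\perp$ shows that at least $N-\dim U$ indices lie outside $J'$. So the matroid has rank $N$.

Call $i\le M$ *tight* if $\nu_i\{\tau=1\}=0$. In this case $\operatorname{tr}C_i=1$. For any set $J'$ of tight indices, the matrix $\sum_{J'}C_i\preceq\mathrm{Id}$ has trace $|J'|$, and so has rank at least $|J'|$. The tight indices are therefore independent. Extend them to a basis of the matroid and choose independent representatives.

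Let $B$ consist of the basis indices which are at most $M$, and put $c=|B|$. Project all vectors onto the orthogonal complement of the chosen columns of $S$, which we identify with $\mathbb R^c$. This preserves their inner products with the vector $\ell$ in (c).

For $i\in B$, take a small neighbourhood in $\operatorname{supp}\nu_i$ of a point carrying the representative, so that all choices still give a basis. For $i\notin B$, take the part of the support with $\tau=1$, which has positive measure. Each of these sets has a thick projection $A_i$. Select one pair $(\tau_i(x),v_i(x))$ above each $x\in A_i$.

Passing to thick subsets, assume that each $\tau_i$ is either identically zero or everywhere positive. Let $T\subset B$ contain the indices of the first kind. For the others, replace $v_i$ by $v_i/\tau_i$. Put $w_i=0$ for $i\in T$ and $w_i=\partial_if$ otherwise. For all $\mathbf x\in\prod_iA_i$, the vectors $v_i(x_i)$, $i\in B$, form a basis, and (c) gives
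$$G_j(\mathbf x):=\det\big[\,v_i(x_i),\ w_i(\mathbf x)\,\big]_{i\in B\cup\{j\}}=0\qquad(j\notin B).\tag{10}$$

By a countable covering argument, each $v_i$ takes a value all of whose neighbourhoods have thick preimage. We may therefore shrink the sets $A_i$, $i\in B$, so that $v_i(A_i)$ lies in an open ball $O_i$, where any choice of one vector from each $O_i$ is a basis.

**Step 2: Making the $v_i$ smooth.** We treat one index $i$ at a time. After removing a null set, $A_i$ lies in the interior of its interval, and every neighbourhood of every point of $A_i$ meets $A_i$ in a thick set.

Fix $j$, and fix the other coordinates in their sets $A_l$. Equation (10) takes the form $a(x_i)\cdot v_i(x_i)=b(x_i)$, where $a$ and $b$ are smooth. Consider all the equations obtained in this way. Choose $x^0\in A_i$ at which their coefficient vectors have the largest rank on $A_i$, and select a maximal family which is independent at $x^0$.

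For $x_i\in A_i$ near $x^0$, the selected coefficient vectors span all the others. The full system is consistent, so every solution of the selected equations solves it. Replace $v_i(x_i)$ by the solution of the selected equations nearest to $v_i(x^0)$. This is smooth on an open interval $J_i$ around $x^0$, and analytic if $f$ is. If $i\in B$, shrink $J_i$ so that the new values lie in $O_i$. Replace $A_i$ by $A_i\cap J_i$.

Once every index has been treated, the $G_j$ are smooth and vanish on $\prod_iA_i$. Choose $\mathbf x^*$ with each $x_i^*\in J_i$ an accumulation point of $A_i$. Divided differences show that each $G_j$ is *flat* at $\mathbf x^*$, meaning that it vanishes there with all its derivatives.

**Step 3: Building smooth models.** Let $\gamma_i$ be the primitive of $v_i$ which vanishes at $x_i^*$, and put
$$\Phi_h(\mathbf x)=\sum_{i\in T}\gamma_i(x_i)+h\sum_{i\notin T}\gamma_i(x_i).$$
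Let $\Sigma$ be the slice of $\prod_iJ_i$ on which $x_j=x_j^*$ for all $j\notin B$. For $i\in B$, averages of $v_i$ lie in $O_i$. It follows that, for $h\ne0$, the restriction of $\Phi_h$ to $\Sigma$ is injective with invertible derivative.

Consider the following equation in unknowns $(s_i)_{i\in T}$ and $(z_i)_{i\in B\setminus T}$:
$$\sum_{i\in T}s_i\int_0^1v_i(x_i+ths_i)\,dt+\sum_{i\in B\setminus T}\gamma_i(z_i)=\sum_{i\notin T}\gamma_i(x_i).\tag{11}$$
At $(h,\mathbf x)=(0,\mathbf x^*)$ it is solved by $s_i=0$ and $z_i=x_i^*$, with invertible Jacobian $(v_i(x_i^*))_{i\in B}$. The implicit function theorem gives a smooth solution nearby. Let $R_h(\mathbf x)\in\Sigma$ have coordinates $x_i+hs_i$ on $T$ and $z_i$ on $B\setminus T$.

The map $R_h$ fixes $\Sigma$, and (11) gives $\Phi_h\circ R_h=\Phi_h$. For $h\ne0$, therefore,
$$f\circ R_h=\big(f\circ(\Phi_h|_\Sigma)^{-1}\big)\circ\Phi_h$$
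is a smooth sum-decomposition via $\mathbb R^c$. As $h\to0$, it converges with all derivatives to $f\circ R_0$ near $\mathbf x^*$.

It remains to compare $f\circ R_0$ with $f$. For $j\notin B$, write $v_j(x_j)=\sum_{i\in B}\lambda_{ij}(\mathbf x)v_i(x_i)$, and set
$$X_j=\partial_j-\sum_{i\in B\setminus T}\lambda_{ij}\partial_i.$$
Apply $X_j$ to (11) with $h=0$. The right side becomes $\sum_{i\in T}\lambda_{ij}v_i(x_i)$, so the basis property gives $X_jz_i=0$. Thus $X_jR_0=0$. In the local coordinates $\big(R_0(\mathbf x),(x_j)_{j\notin B}\big)$, the field $X_j$ is differentiation with respect to $x_j$. Moreover,
$$X_jf=\pm\,G_j\big/\det(v_i)_{i\in B},$$
which is flat at $\mathbf x^*$. Integrating from $\Sigma$ shows that $f-f\circ R_0$ is flat at $\mathbf x^*$.

**Step 4: Conclusions.** The Taylor polynomials of $f\circ R_h$ at $\mathbf x^*$ converge to those of $f$. They are unchanged up to degree $r$ if we replace the encoders and decoder by their own degree $r$ Taylor polynomials. So Theorem 15 holds at $\mathbf x^*$. Running the argument on every sub-box of $Q$ gives a dense set of such points. The set of attainable Taylor coefficients does not depend on the base point, so continuity proves Theorem 15 on all of $Q$.

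If $f$ is analytic, so are all the maps in Step 3, and $f=f\circ R_0$ near $\mathbf x^*$. By (11), $R_0$ depends analytically on $\mathbf x_T$ and $\sum_{i\notin T}\gamma_i(x_i)$. Adding to this sum a small combination of the $v_i(x_i)$, $i\in T$, changes only the $s_i$. This gives (9), and proves (i) ⇒ (ii) in Theorem 16.

Now assume (9). Choose constant vectors $b_k$ which complete the $\gamma_i'$, $i\in T$, to a basis at an interior point. Introduce new variables $t_k$, and add $\sum_kt_kb_k$ to the sum in (9). Let $B$ consist of $T$ and the new indices. The extended function satisfies (10) identically, as witnessed by $\ell=\Pi\nabla_2F$, where $\nabla_2$ is the gradient in the second argument. Apply Step 3 and set $t_k=0$ to obtain (iii). Finally, (iii) ⇒ (i) follows by extending the decoders continuously. ∎

### 5.4 Open Questions

For $d>1$, Theorem 7 says nothing about $N\ge M$, because our argument moves each element in only one direction at a time. We also obtain no explicit lower bound on the error when (ii) fails. Finally, Proposition 11 shows that a criterion for a prescribed large domain must take account of more than (1). The periods and poles of the forms $\omega_j$ are natural candidates for the missing information.

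## 6 Conclusion

Below $M$ latent dimensions, approximation with arbitrary continuous encoders and exact representation with analytic encoders are locally equivalent for every analytic function on sets. The latent dimension of an individual target can therefore be studied through its derivatives, without any regularity assumption on the model beyond continuity. For scalar elements, the corresponding differential obstructions apply to all smooth targets, even when the encoders are not shared.

## Appendix A. Proofs and Additional Results

### A.1 Proof of Corollary 8

Let $f$ have degree $q$. The entries of $\Lambda$ and $b$ in (6) are polynomials of degree at most $q$, so $\Delta$ and $\Delta\widetilde v$ have degree at most $2Nq$. The forms constructed in Section 4.4 are constant linear combinations of components of $\partial_e\widetilde v(\cdot,e_0)$. They therefore have polynomial numerators and a common denominator of degree at most $4Nq$.

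So (i) holds if and only if (ii) has a solution within this degree bound. Closedness, independence, non-vanishing of the denominator and (1) are finitely many polynomial equations and inequations in the unknown coefficients. Their solvability over $\mathbb R$ is decidable (Tarski, 1951). ∎

### A.2 Proof of Corollary 9

The first $M$ power sums suffice (Wagstaff et al., 2021). Suppose that some $N<M$ suffices. Since $f$ is rational, (6) shows that the forms in (ii) can be taken rational. Write $\omega=u(x)\,dx$, where the values of $u$ span $\mathbb R^c$. We have $c\ge1$ because $f$ is not constant. Equation (1) gives
$$\sum_{j=1}^{c+1}\kappa_j\,\partial_jf=0,\qquad\kappa_j=(-1)^{j+1}\det\big(u(x_l)\big)_{l\le c+1,\ l\ne j}.$$
This identity of rational functions also holds over $\mathbb C$.

Put $g(t)=1/(1+t^2)$. The only term which can have a pole along the hyperplane $x_1=x_2+\mathrm i$ is $(\kappa_1-\kappa_2)g'(x_1-x_2)$. Hence
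$$\kappa_1-\kappa_2=\det\big(u(x_1)+u(x_2),u(x_3),\dots,u(x_{c+1})\big)$$
vanishes on that hyperplane. Varying $x_3,\dots,x_{c+1}$ gives $u(x+\mathrm i)=-u(x)$. A periodic rational function is constant, so $u=0$, a contradiction. ∎

### A.3 Proof of Proposition 10

Let $\mu$ be the mean of the $x_i$. Put $\sigma^2=\sum_i(x_i-\mu)^2$ and $s=\sigma^{-3}\sum_i(x_i-\mu)^3$. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0.72]$ and $\chi=1$ on $[0.75,\infty)$. Define
$$f(\mathbf x)=e^{-1/\sigma}\chi(s)\max(\mathbf x),$$
with $f=0$ where $\sigma=0$.

If $\sigma>0$ and the maximum is attained twice, then $s\le(\max(\mathbf x)-\mu)/\sigma\le1/\sqrt2<0.72$. So $\chi(s)$ and $\chi(s)(\max(\mathbf x)-\mu)$ are smooth where $\sigma>0$. Both are translation-invariant and positively homogeneous, so their derivatives grow at most polynomially in $1/\sigma$. The factor $e^{-1/\sigma}$ therefore makes $f$ smooth everywhere. Since $f$ is a continuous function of three power sums and the maximum, it is approximable via $\mathbb R^4$.

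Now suppose that $f$ has an exact continuous sum-decomposition via $\mathbb R^N$ on $K^M$. Append $x$ and $x^2$ to its encoder $\phi$. Choose an interval $J\subset K$ which minimises the dimension $c\le N+2$ of the span $U$ of the differences $\phi(x)-\phi(x')$. The differences over every subinterval of $J$ then span $U$.

Take an input in the interior of $J^M$ with $x_1>x_2=\dots=x_M$. It has $s=(M-2)/\sqrt{M(M-1)}>0.75$. On a small box around this input, $\Phi$ determines $\sigma$ and $f$, and therefore determines $x_1$.

If $c\le M-1$, choose segments within this box for $x_2,\dots,x_{c+1}$ whose encoded chords form a basis of $U$, and any non-degenerate segment for $x_1$. Translate the encoded curves to start at $0$, and scale them by a common factor into the unit ball. Lemma 12 applies in $U$, with $\gamma_0$ the curve for $x_1$, $w=(1,0,\dots,0)$ and $\eta=0$. It gives $1\le0$. Hence $N+2\ge c\ge M$. ∎

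### A.4 Proof of Proposition 11

Near any non-zero point, take $\phi$ to be a branch of the logarithm and $\rho=\operatorname{Re}\exp$.

For the lower bound we use the bisection argument of Hobby and Rice (1965). Given a unit vector $s\in\mathbb R^{N+2}$, cut $[0,2\pi]$ into consecutive intervals of lengths $2\pi s_j^2$. Add the increments of $t\mapsto(\phi(e^{\mathrm it}),t)$ over these intervals, with the signs of the $s_j$. This defines an odd continuous map $S^{N+1}\to\mathbb R^{N+1}$, which has a zero by the Borsuk–Ulam theorem.

The total increment of $\phi$ around the circle is $0$. At a zero of the map, the intervals of each sign therefore have total length $\pi$ and total $\phi$-increment $0$. One sign has at most $\lfloor N/2\rfloor+1\le M-1$ intervals. Form one input from their left endpoints on the circle, and another from their right endpoints. Complete both to size $M$ with the same points of the circle, chosen so that the first input has product $1$. The second then has product $-1$. The two inputs have the same latent vector, so the error at one of them is at least $1$. ∎
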